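# On Undecidable Expressibility and Admissibility Problems for Impure Simplicial Complexes with Four or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic formulas can be interpreted on impure simplicial complexes with two truth values, or with a third value for statements that a crash leaves undefined. Van Ditmarsch, Kuznets, and Randrianomentsoa translated the three-valued semantics into the two-valued one. We show that, for any fixed set of at least four agents, the image of their translation up to equivalence is undecidable. Moreover, when a two-valued formula has a three-valued equivalent, no computable function bounds the modal depth that is needed. These results concern their full language, which has global atoms and distributed knowledge for all groups, including the empty one. Relative to a specification that holds throughout the model, expressibility is undecidable for all four of their languages, including that of individual knowledge with local atoms. Finally, again for at least four agents, the admissible rules of the two three-valued logics of individual knowledge are not recursively enumerable. This is so even among rules whose conclusions always hold on pure complexes.

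## 1 Introduction

A chromatic simplicial complex describes a distributed system. Its vertices are local states of agents and its facets are global states. In an impure complex some facets lack some agents, namely those that have crashed. An epistemic logic for such complexes must treat statements about crashed agents in some way. It can give them a conventional truth value, or it can leave them undefined.

Van Ditmarsch, Kuznets, and Randrianomentsoa [5] asked what exactly separates these two approaches. They gave a simple recursive translation that expresses, with two values, when a formula is true with three. This settles one direction of the comparison. It does not say which two-valued properties can be stated with three values, or which rules of inference remain correct there.

*We prove that, from four agents on, neither question has an algorithmic answer. For the first, this holds in the full language of [5], and in each of its three sublanguages relative to a specification. For the second, it holds already for individual knowledge.*

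**Survey of the literature.** For simplicial complexes in distributed computing see [11], and for their epistemic interpretation see [8]. A two-valued logic for impure complexes appears in [9] and is extended to distributed knowledge in [7]. The three-valued logic originates in [4], where modus ponens is shown not to preserve validity, and it is axiomatized in [16]. Bisimulation is studied in [2]. That paper also introduces *life trees*, which record where a formula is defined. Our threads are essentially their branches. A term-modal alternative is developed in [18].

The results closest to ours come from description logic. Query inseparability of $\mathcal{ALC}$ knowledge bases [3], separability of examples in $\mathcal{ELI}$ [6], and existence of least common subsumers in $\mathcal{ELI}$ [12] are undecidable in the presence of an ontology. From that work we take the idea that the patterns common to several infinite regular trees can encode a computation. Our setting differs in three ways. The formula sought may use negation, box modalities, and a universal modality. Valuations have no influence on definability, so the trees must be synchronized by agent names alone. And our main theorem has no background theory.

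Admissibility is undecidable for some modal logics with a universal modality or nominals [17], and a recent preprint shows unification in $\mathbf K$ to be undecidable [14]. We do not use these results. Our rules are hard only because formulas can be undefined.

**Informal examples.** Read with two values, $p_a\lor p_b$ holds in a model consisting of one $a$-vertex with $p_a$, and in a model consisting of one $b$-vertex with $p_b$. A three-valued formula defined in both models contains no local atom at all. So $p_a\lor p_b$ has no three-valued equivalent. In general, an equivalent must be defined wherever the property holds, and this limits what it can inspect.

Such limits can sometimes be avoided by a detour. Consider three paths, with vertices marked by their agents:

$$a-b-c-d,\qquad\quad a-b-c-b-c-d,\qquad\quad a-b-a-b-c-d.$$

At the left end of the first path, $\widehat K_a\widehat K_b\widehat K_c\,p_d$ reports the value of $p_d$. At the left ends of the other two it is undefined. The longer formula $\widehat K_a\widehat K_b\widehat K_a\widehat K_b\widehat K_c\widehat K_b\widehat K_c\,p_d$ says the same on the first path and is defined on all three. We will construct properties for which every usable detour traces a halting computation.

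**Our results.** Fix any finite set of at least four agents.

1. It is $\Sigma^0_1$-complete whether a two-valued formula is equivalent to the translation of a formula of the full language of [5]. This language contains global atoms and the empty-group modality. The modal depth required has no computable bound (Theorem 18).
2. Relative to a specification, expressibility is $\Sigma^0_1$-complete for each of the four languages of [5] (Theorem 16).
3. Admissibility of rules is $\Pi^0_1$-complete for three-valued individual knowledge, with or without global atoms (Theorem 21).

By contrast, validity is decidable in all these logics.

**Overview.** Section 2 recalls the semantics and relates definability to walks. Section 3 encodes computations by walks. Section 4 treats expressibility and Section 5 treats rules. Section 6 discusses the results and their limits.

## 2 Two- and three-valued semantics for impure complexes

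Throughout, $A$ is a fixed finite set of agents containing four distinct agents $a,b,c,d$. The letter $e$ ranges over $A$. The sets $P_e$ of *local atoms* are countably infinite and pairwise disjoint. The name $e$ also serves as a *global atom*, saying that $e$ is alive.

**Definition 1 (Languages).** The language $\mathcal L_D^{\mathsf{gloc}}$ is given by
$$\varphi ::= e \mid p_e \mid \neg\varphi \mid (\varphi\land\varphi)\mid \widehat D_B\varphi \qquad (p_e\in P_e,\ B\subseteq A).$$
Other connectives are the usual abbreviations, $D_B:=\neg\widehat D_B\neg$, and $\widehat K_e:=\widehat D_{\{e\}}$. The superscript $\mathsf{loc}$ excludes global atoms, and the subscript $K$ allows only singleton groups. This gives $\mathcal L_D^{\mathsf{loc}}$, $\mathcal L_K^{\mathsf{gloc}}$, and $\mathcal L_K^{\mathsf{loc}}$. We write $\operatorname{md}(\varphi)$ for modal depth.

**Definition 2 (Models).** A *model* $\mathcal C=(C,\chi,\ell)$ consists of a non-empty simplicial complex $C$, a coloring $\chi$ of its vertices by agents that is injective on each simplex, and a valuation with $\ell(x)\subseteq P_{\chi(x)}$ for each vertex $x$. A *facet* is a maximal simplex. A facet $X$ is *full* if $\chi(X)=A$. A model is *pure* if all its facets are full.

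**Definition 3 (Semantics).** The three-valued value of a formula at a facet $X$ is determined as follows.

- The atom $e$ is true if $e\in\chi(X)$, and false otherwise.
- The atom $p_e$ is undefined if $e\notin\chi(X)$. Otherwise its value is given by the valuation of the $e$-vertex of $X$.
- A negation or conjunction is undefined if one of its arguments is. Otherwise it is evaluated classically.
- For $\widehat D_B\varphi$, consider the facets $Y$ with $B\subseteq\chi(X\cap Y)$. The formula is true if $\varphi$ is true at one of them, undefined if $\varphi$ is undefined at all of them, and false otherwise.

A formula is *valid* if it is never false. The two-valued semantics $\mathcal C,X\Vdash\alpha$ is obtained by replacing "undefined" with "false" in the clauses for $p_e$ and $\widehat D_B$.

We say that a formula *holds* when we mean $\Vdash$. The words *true*, *false*, and *defined* refer to three values. Evaluating on all faces instead of facets gives the same three-valued validities [5, Theorem 10].

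Three consequences of the definition will be used often.

- Every formula is defined at a full facet.
- If $\varphi$ is defined somewhere in a model, then so is each of its subformulas.
- $D_\varnothing\varphi$ is defined iff $\varphi$ is defined somewhere in the model. In that case it is true iff $\varphi$ is false nowhere.

The translations of [5] map $\mathcal L_D^{\mathsf{gloc}}$ to $\mathcal L_D^{\mathsf{loc}}$. With $\top$ a two-valued tautology, they are:

$$\begin{array}{ll}
e^{\bowtie}=\top & e^\sharp=\widehat K_e\top\\
p_e^{\bowtie}=\widehat K_e\top & p_e^\sharp=p_e\\
(\neg\varphi)^{\bowtie}=\varphi^{\bowtie} & (\neg\varphi)^\sharp=\varphi^{\bowtie}\land\neg\varphi^\sharp\\
(\varphi\land\psi)^{\bowtie}=\varphi^{\bowtie}\land\psi^{\bowtie}\qquad & (\varphi\land\psi)^\sharp=\varphi^\sharp\land\psi^\sharp\\
(\widehat D_B\varphi)^{\bowtie}=\widehat D_B\varphi^{\bowtie} & (\widehat D_B\varphi)^\sharp=\widehat D_B\varphi^\sharp
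\end{array}$$

**Theorem 4** ([5, Theorem 18]). *At any facet of any model, $\varphi$ is defined iff $\varphi^{\bowtie}$ holds, and $\varphi$ is true iff $\varphi^\sharp$ holds.*

The following routine fact supplies our upper bounds.

**Proposition 5.** *In both semantics, validity is decidable and coincides with validity on finite models.*

*Proof.* By Theorem 4 it suffices to treat two values. For each non-empty $B\subseteq A$, let a relation $R_B$ list the facets with color set $B$. Maximality of facets is expressed by the sentences
$$\forall\bar x\,(R_B(\bar x)\to\neg R_{B'}(\bar x|_{B'}))\qquad(\varnothing\ne B'\subsetneq B).$$
Conversely, a structure satisfying these sentences, with some $R_B$ non-empty, yields a model whose facets are the sets $\{(e,x_e):e\in B\}$ with $R_B(\bar x)$.

Translate $\alpha$ into formulas $\alpha_B(\bar x)$, one for each $B$. Atoms and connectives are immediate. Translate $\widehat D_E\alpha$ as falsum if $E\not\subseteq B$, and otherwise as
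$$\bigvee_{B'\supseteq E}\exists\bar y\,\bigl(R_{B'}(\bar x|_E,\bar y)\land\alpha_{B'}(\bar x|_E,\bar y)\bigr).$$
All these formulas lie in the guarded fragment of first-order logic, which is decidable and has the finite model property [1, 10]. ∎

**Walks.** A *walk* is a non-empty finite sequence of vertices in which consecutive vertices lie in a common facet. Its *word* is its sequence of colors, and a *$w$-walk* is a walk with word $w$. A repeated letter means that the walk stays at its vertex. For $w=e_1\cdots e_n$ put
$$\langle w\rangle\varphi:=\widehat K_{e_1}\cdots\widehat K_{e_n}\varphi .$$

An *$e$-formula* is a Boolean combination of atoms from $P_e$ and formulas $\widehat K_e\psi$. It is undefined where $e$ is dead. Elsewhere its value depends only on the $e$-vertex of the facet, so we speak of its value at that vertex. An $e$-formula $\varphi$ has the same value as $\widehat K_e\varphi$.

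By induction on $n$, the formula $\langle w\rangle\varphi$ is defined (true) at $x$ iff some $w$-walk leads from $x$ to a vertex where $\widehat K_{e_n}\varphi$ is defined (true).

**Definition 6 (Threads).** The set $\operatorname{Th}(\varphi)$ of *threads* of $\varphi$ is given by
$$\operatorname{Th}(e)=\varnothing,\qquad \operatorname{Th}(p_e)=\{e\},\qquad \operatorname{Th}(\neg\varphi)=\operatorname{Th}(\varphi),\qquad \operatorname{Th}(\varphi\land\psi)=\operatorname{Th}(\varphi)\cup\operatorname{Th}(\psi),$$
$$\operatorname{Th}(\widehat D_B\varphi)=B\cup\{ew : e\in B,\ w\in\operatorname{Th}(\varphi)\}.$$
We say that $\varphi$ *sees* a vertex $y$ from a facet $X$ if some thread of $\varphi$ is the word of a walk from a vertex of $X$ to $y$.

Threads have length at most $\operatorname{md}(\varphi)+1$, and $\widehat D_\varnothing\varphi$ has none.

**Lemma 7.**

1. *If $\varphi$ is defined at $X$, then every thread of $\varphi$ is the word of a walk starting in $X$.*
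2. *Let two models have a connected component in common, apart from its valuation, and let $X$ be a facet of it. Suppose that each subformula $\widehat D_\varnothing\theta$ of $\varphi$ has the same value in both models, and that the valuations agree at all vertices that $\varphi$ sees from $X$. Then $\varphi$ has the same value at $X$ in both models.*

*Proof.* Both parts are by induction on $\varphi$. Only $\widehat D_B\theta$ with $B\neq\varnothing$ needs an argument. Let $B\subseteq\chi(X\cap Y)$ and $e\in B$. A $w$-walk starting in $Y$ becomes an $ew$-walk starting in $X$ when we prefix the $e$-vertex of $X\cap Y$.

For part 1, apply this to a facet $Y$ where $\theta$ is defined. For part 2, it shows that $\widehat D_B\theta$ sees from $X$ everything that $\theta$ sees from $Y$. So $\theta$ has the same value in both models at every such $Y$. ∎

## 3 Encoding computations by walks

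Let $M$ be a deterministic two-counter machine. A configuration is a triple $(\sigma,n_1,n_2)$ of a state and two natural numbers. The state and the zero tests of the counters determine the next state and a change of $-1$, $0$, or $1$ for each counter. A zero counter is never decremented. Exactly the configurations in the halting state have no successor. The machine starts in a non-halting state with both counters zero. Whether it halts is a $\Sigma^0_1$-complete problem [13]. All finite objects below are computable from $M$.

Let $[0]=0$. For $n>0$, let $[n]\in\{1,2,3\}$ be congruent to $n$ modulo 3. The *sketch* of $(\sigma,n_1,n_2)$ is $(\sigma,[n_1],[n_2])$. Write $\lambda\leadsto\mu$ if some configuration with sketch $\lambda$ has a successor with sketch $\mu$. To compute this relation it suffices to try counters up to 4.

A sketch determines the next state and the counter changes. Since $n-1,n,n+1$ are distinct modulo 3, we obtain:

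> $(*)$ Let $\kappa,\kappa'$ be configurations with sketches $\lambda,\mu$, whose corresponding counters differ by at most 1. If $\lambda=\mu$, then $\kappa=\kappa'$. If $\lambda\leadsto\mu$, then $\kappa'$ is the successor of $\kappa$.

The set $J$ of *labels* consists of all sketches and all pairs $(i,\rho)$ with $i\in\{1,2\}$ and $\rho\in\mathbb Z_3$.

**Definition 8 (Plans and mazes).** A *plan* consists of a finite set of *types*, an initial type, a set of final types, a set of *arcs* $\tau\xrightarrow{j}\tau'$ with $j\in J$, and a set of *blind labels* from $J$ for each type.

Its *maze* is its unfolding. The *rooms* are the finite paths of arcs from the initial type, and the empty path is the initial room. The type of a room is the end of its path, and its depth is the length of that path. A room is final if its type is. A room and its extension by an arc labeled $j$ are joined by a *$j$-door*. For each blind label $j$ of its type, a room has a further $j$-door that leads nowhere.

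A *$j$-move* from a room selects one of its $j$-doors. It then either stays in the room or crosses to the room on the other side, if there is one. Doors may be crossed in both directions.

Note that even staying requires a $j$-door. This is what will synchronize different mazes.

**Definition 9 (The three plans of $M$).** Plan 0 represents the control.

- Its types are the pairs $(\lambda,\mu)$ of sketches with $\lambda=\mu$ or $\lambda\leadsto\mu$.
- Its initial type is $(\lambda_0,\lambda_0)$, where $\lambda_0$ is the initial sketch. Its final types are the $(\lambda,\lambda)$ with $\lambda$ in the halting state.
- There is an arc $\tau\xrightarrow{\lambda}\tau'$ whenever the sketch $\lambda$ is a component of both $\tau$ and $\tau'$.
- The label $(i,\rho)$ is blind at $(\lambda,\mu)$ if the $i$-th counter entries of $\lambda$ and $\mu$ are congruent to $\rho$ and $\rho+1$, in either order. For each $i$ there is at most one such $\rho$.

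Plan $i$, for $i\in\{1,2\}$, represents counter $i$.

- Its types are $0,1,2,3$. Type $0$ is initial and all types are final.
- Its arcs are $\tau\xrightarrow{(i,\ \tau\bmod 3)}[\tau+1]$.
- The blind labels at $\tau$ are the sketches with $i$-th counter entry $\tau$, and the three pairs $(3-i,\rho)$.

Thus the rooms of maze $i\in\{1,2\}$ are the natural numbers. Room $n$ has type $[n]$ and is joined to $n+1$ by an $(i,n\bmod 3)$-door. Types of different plans are regarded as distinct, and $\tau_i$ denotes the initial type of plan $i$. Every type has an outgoing arc.

A *key* is a sequence $j_1\dots j_k$ of labels such that, in each of the three mazes, moves with these labels can lead from the initial room to a final room.

**Lemma 10.** *If $M$ halts, there is a key. If there is a key of length $k$, then $M$ halts within $k$ steps.*

*Proof.* Let $\kappa_0,\dots,\kappa_T$ be the halting run, with sketches $\lambda_0,\dots,\lambda_T$. For $t=0,\dots,T-1$ proceed as follows, with mazes 1 and 2 at the counter values of $\kappa_t$.

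First make a $\lambda_t$-move, which enters a room of type $(\lambda_t,\lambda_{t+1})$ in maze 0 and stays in the other mazes. Then, for each counter $i$ that changes, make an $(i,\rho)$-move, where $\rho$ is the residue of the smaller of its two values. This move crosses to the new value in maze $i$ and uses blind doors in the other two mazes.

A last $\lambda_T$-move enters a room of type $(\lambda_T,\lambda_T)$. The labels used form a key.

Conversely, fix a key and corresponding moves in the three mazes. During a move labeled by a sketch $\lambda$, mazes 1 and 2 stay in some rooms $n_1,n_2$. Together with the state of $\lambda$, these form a configuration with sketch $\lambda$.

A room of type $(\lambda,\lambda)$ has only $\lambda$-doors. Hence the key, which is non-empty, begins and ends with sketches. The first configuration obtained is the initial one, and the last is halting.

Between two consecutive moves labeled by sketches, maze 0 stays in one room, say of type $(\lambda,\mu)$. Both sketches belong to $\{\lambda,\mu\}$. For each $i$, at most one label $(i,\rho)$ can occur in between, so the position in maze $i$ changes by at most 1. By $(*)$, the two configurations are equal, or one is the successor of the other.

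Backward steps are harmless for a deterministic machine, as in Post's argument [15]. If one of two such configurations halts within $t$ steps, the other halts within $t+1$. Working back from the last configuration, we find that the initial one halts within $k$ steps. ∎

We now draw the mazes with four colors. Identify the labels with distinct integers $j\ge10$ such that $j\equiv1\pmod 3$. Let $m$ be a multiple of 3 greater than all of them.

**Definition 11 (The graphs $S$ and $G_i$).** The graph $S$ consists of a path $s_0,\dots,s_m$, colored $c,a,b,c,a,b,\dots,c$, and a $d$-colored leaf $t_j$ attached to $s_j$ for each $j\in J$. We name three kinds of words:

- $\mathsf{leg}_j$ is the word of $s_1\dots s_j\,t_j$;
- $\mathsf{door}_j$ is the word of $s_1\dots s_j\,t_j\,s_j\dots s_1$;
- $\mathsf{exit}$ is the word of $s_1\dots s_m$.

For $i\in\{0,1,2\}$, the graph $G_i$ has an $a$-vertex for each room of maze $i$ and a $d$-vertex for each door. Each room is connected to each of its $j$-doors by a separate path with word $\mathsf{leg}_j$, called a *leg* of the room. Each final room starts a separate pendant *exit path* with word $\mathsf{exit}$. The initial room has one further neighbor, a $c$-colored leaf called the *entrance*.

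These graphs are complexes whose facets are their edges. None of them has an edge with colors $c$ and $d$. There is a color-preserving homomorphism $G_i\to S$, the *projection*, which sends rooms to $s_1$, $j$-doors to $t_j$, and the entrance to $s_0$.

The neighbors of any vertex of $S$ have distinct colors. Hence a walk in $S$ is determined by its word and its first vertex.

The *route* of a key $j_1\dots j_k$ is the word $\mathsf{door}_{j_1}\cdots\mathsf{door}_{j_k}\mathsf{exit}$.

**Lemma 12.**

1. *If $w$ is the route of a key, then each $G_i$ has a $w$-walk from the initial room to the end of an exit path that avoids the entrance.*
2. *Suppose that a $w$-walk in $S$ ends at $s_m$ and is, for each $i$, the projection of a walk in $G_i$ starting at the initial room or the entrance. Then $M$ halts within $|w|$ steps.*
3. *If some $w$-walk in $S$ leads from $s_0$ to $s_m$, then it is the only $w$-walk in $S$.*

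*Proof.* (1) Realize a $j$-move by walking along a leg to the selected door, and then along a leg to the room where the move ends. After the last move, follow the exit path.

(2) Every vertex of $G_i$ other than a door belongs to one room: a room owns itself, the interiors of its legs, and its exit path, and the initial room also owns the entrance. Let $t_{j_1},\dots,t_{j_k}$ be the $d$-vertices visited by the walk in $S$, in order, with immediate repetitions counted once. In $G_i$ the owner changes only at these visits, and a visit to a $j$-door effects a $j$-move. Only ends of exit paths project to $s_m$, so the last owner is final. Thus $j_1\dots j_k$ is a key with $k\le|w|$. Apply Lemma 10.

(3) Take a second $w$-walk in $S$. A repetition $xx$ or a backtrack $xyx$ in the first walk appears in $w$ as $ee$ or $ee'e$. Since neighbors have distinct colors, the second walk has a repetition or backtrack at the same place. Contract these simultaneously until the first walk is $s_0\dots s_m$. The second then has the word $cabcab\dots c$ of length $m+1$. So it makes $m$ steps along the path with increasing indices, and must start at $s_0$. Contraction preserves first vertices, so the two original walks coincide. ∎

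## 4 Translating two-valued into three-valued semantics

**Definition 13 (Expressibility).** A formula $\varphi$ *expresses* a two-valued formula $\alpha$ if, in every model, $\varphi$ is true at exactly the facets where $\alpha$ holds. It expresses $\alpha$ *relative to* $\gamma$ if this is so in every model where $\gamma$ holds at all facets.

By Theorem 4, $\varphi$ expresses $\alpha$ iff $\alpha$ is equivalent to $\varphi^\sharp$.

Choose distinct atoms $p_c,q_c\in P_c$, and distinct atoms $p_\tau\in P_a$ for the types $\tau$. Let $\top_e:=p_e\lor\neg p_e$ for some $p_e\in P_e$, and put $Q:=\langle\mathsf{exit}\rangle q_c$.

A *demand* is a triple $(\theta,w,\xi)$. A model *meets* it if every $a$-vertex where $\theta$ is true starts a $w$-walk to a vertex where $\xi$ is true. We use the following sets of demands.

- For $i\in\{0,1,2\}$, the set $\Delta_i$ describes plan $i$. It contains $(p_\tau,\mathsf{door}_j,p_{\tau'})$ for each arc $\tau\xrightarrow{j}\tau'$, the demand $(p_\tau,\mathsf{leg}_j,\top_d)$ for each blind label $j$ at $\tau$, and $(p_\tau,\mathsf{exit},\top_c)$ for each final $\tau$.
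- The set $\Delta$ contains $(Q,\mathsf{leg}_j,\top_d)$ and $(\langle\mathsf{door}_j\rangle Q,\mathsf{exit},q_c)$ for each $j\in J$.

For $w$ equal to $\mathsf{exit}$ or to a route, and for $i\in\{0,1,2\}$, put
$$\varepsilon_w:=p_c\land\langle cw\rangle q_c,\qquad\qquad \iota_i:=\langle ca\rangle p_{\tau_i}.$$
Each of these formulas is true exactly where it holds. The same applies to $\theta$ and $\langle w\rangle\xi$ for each of our demands $(\theta,w,\xi)$.

**Lemma 14.** *Let $w$ be the route of a key.*

1. *In a model meeting $\Delta_i$, the formula $\varepsilon_w$ is defined wherever $\iota_i$ is true.*
2. *In a model meeting $\Delta$, the formulas $\varepsilon_w$ and $\varepsilon_{\mathsf{exit}}$ are true at the same facets.*

*Proof.* (1) Let $p_{\tau_i}$ be true at $x$. By recursion on depth, the demands give a color-preserving homomorphism from $G_i$ without its entrance into the model. It sends the initial room to $x$, and each room of type $\tau$ to a vertex where $p_\tau$ is true. By Lemma 12(1), $x$ starts a $w$-walk. So $\varepsilon_w$ is defined at every $c$-neighbor of $x$.

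(2) If $Q$ is true at $x$, then $x$ starts a $\mathsf{leg}_j$-walk. Following it and returning shows that $\langle\mathsf{door}_j\rangle Q$ is true at $x$. The other demand for $j$ is the converse implication. By induction on the length of the key, $\langle w\rangle q_c$ and $Q$ are true at the same vertices. ∎

We next define five *test models*. Atoms not mentioned are false.

For $i\in\{0,1,2\}$, the model $\mathcal G_i$ is the disjoint union of $G_i$ and a copy of $S$ with $s_0$ removed. The atom $p_\tau$ is true at the rooms of type $\tau$.

For $g,h\in\{0,1\}$, let $\mathcal S^{gh}$ be a copy of $S$ in which $p_c$ has value $g$ at $s_0$ and $q_c$ has value $h$ at $s_m$. The other two test models are
$$\mathcal S^{=}:=\mathcal S^{11}\sqcup\mathcal S^{00},\qquad\qquad \mathcal S^{\ne}:=\mathcal S^{10}\sqcup\mathcal S^{01}.$$

All five meet all demands. The model $\mathcal G_i$ meets $\Delta_i$ by construction and the other demands vacuously. The models $\mathcal S^=$ and $\mathcal S^{\ne}$ meet each $\Delta_i$ vacuously. They meet $\Delta$ because $Q$ can be true only at $s_1$, and every $\mathsf{door}_j$-walk in $S$ ends where it starts.

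The next lemma is the lower bound behind both theorems of this section.

**Lemma 15.** *Let $\varphi\in\mathcal L_D^{\mathsf{gloc}}$ be defined somewhere in each $\mathcal G_i$, true somewhere in $\mathcal S^=$, and true nowhere in $\mathcal S^{\ne}$. Then $M$ halts within $2\operatorname{md}(\varphi)+2$ steps.*

*Proof.* Suppose first that some subformula $\psi$ of $\varphi$ sees both $s_0$ and $s_m$ from some edge of $S$, through threads $u$ and $v$ respectively. Let $w$ be the reverse of $u$ followed by $v$. Then a $w$-walk leads from $s_0$ to $s_m$, and $|w|\le2\operatorname{md}(\varphi)+2$.

The formula $\psi$ is defined somewhere in each $\mathcal G_i$. By Lemma 7(1), each $\mathcal G_i$ contains a $w$-walk. By Lemma 12(3), this walk cannot lie in the copy of $S$ without $s_0$. So it lies in $G_i$, and by the same lemma it projects to the given walk from $s_0$ to $s_m$. In particular it starts at the entrance. Lemma 12(2) gives the conclusion.

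It remains to refute the other case, in which no subformula sees both $s_0$ and $s_m$ from one edge. For a subformula $\psi$ and an edge $X$ of $S$, let $v^{gh}$ be the value of $\psi$ at the copy of $X$ in $\mathcal S^{gh}$. This value is computed in whichever of $\mathcal S^=$ and $\mathcal S^{\ne}$ contains that component. We show by induction on $\psi$ that, for all $X$,
$$\{v^{11},v^{00}\}=\{v^{10},v^{01}\}.$$

By the induction hypothesis, each proper subformula of $\psi$ takes the same set of values in the two models. Hence each subformula $\widehat D_\varnothing\theta$ of $\psi$, possibly $\psi$ itself, has the same value in both. Now Lemma 7(2) applies.

- If $\psi$ does not see $s_m$ from $X$, then $v^{11}=v^{10}$ and $v^{00}=v^{01}$.
- If $\psi$ does not see $s_0$ from $X$, then $v^{11}=v^{01}$ and $v^{00}=v^{10}$.

This completes the induction. For $\psi=\varphi$ it contradicts the hypothesis. ∎

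**Theorem 16.** *Let $|A|\ge4$, and let $\mathcal L$ be any of the four languages. Given $\alpha,\gamma\in\mathcal L_K^{\mathsf{loc}}$, it is $\Sigma^0_1$-complete whether some formula of $\mathcal L$ expresses $\alpha$ relative to $\gamma$.*

*Proof.* For the upper bound, enumerate $\varphi\in\mathcal L$ and use Proposition 5 to test the two-valued validity of $D_\varnothing\gamma\to(\alpha\leftrightarrow\varphi^\sharp)$.

For hardness, let $\gamma$ be the conjunction of the implications $\theta\to\langle w\rangle\xi$ over all demands $(\theta,w,\xi)$. It holds at all facets of a model iff the model meets all demands. Put
$$\alpha:=\varepsilon_{\mathsf{exit}}\lor\iota_0\lor\iota_1\lor\iota_2 .$$

Suppose that $M$ halts, and let $w$ be the route of a key. Put $\varphi:=\varepsilon_w\lor\iota_0\lor\iota_1\lor\iota_2$, which lies in $\mathcal L_K^{\mathsf{loc}}$. Consider a facet of a model meeting all demands. By Lemma 14(2), $\alpha$ holds there iff some disjunct of $\varphi$ is true. In that case $\varepsilon_w$ is defined by Lemma 14(1). Then every $\iota_i$ is defined as well, since $cw$ begins with $ca$. Hence $\varphi$ is true iff $\alpha$ holds.

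Conversely, $\alpha$ holds at the entrance edge of each $\mathcal G_i$ and at the edge $s_0s_1$ of $\mathcal S^{11}$. It holds nowhere in $\mathcal S^{\ne}$. If any formula expresses $\alpha$ relative to $\gamma$, then $M$ halts by Lemma 15. ∎

To remove the specification, we must state the demands with three values. The formula $D_\varnothing(\theta\to\langle w\rangle\xi)$ is too weak, because it ignores vertices that start no $w$-walk. Global atoms let us require the walk one step at a time. For a demand $\delta=(\theta,w,\xi)$ with $w=e_1\cdots e_n$, put
$$\delta^\circ:=D_\varnothing\bigl(\theta\to\langle w\rangle\xi\bigr)\ \land\bigwedge_{1\le k<n}D_\varnothing\bigl(\theta\to\langle e_1\cdots e_k\rangle\, e_{k+1}\bigr).$$

**Lemma 17.** *For each of our demands $\delta$, the formula $\delta^\circ$ is defined in all five test models. In any model where $\delta^\circ$ is defined, it is true iff the model meets $\delta$.*

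*Proof.* Every test model contains a copy of $S$ without $s_0$. All the implications in $\delta^\circ$ are defined at its vertex $s_1$.

Now let $\delta^\circ$ be defined. It is true iff none of its implications is false at any $a$-vertex $x$. The implication with index $k$ is false at $x$ iff $\theta$ is true at $x$ and $x$ starts an $e_1\cdots e_k$-walk but no $e_1\cdots e_{k+1}$-walk. Since $e_1=a$, these implications are nowhere false iff every vertex where $\theta$ is true starts a $w$-walk. Given that, the first implication is nowhere false iff the demand is met. ∎

**Theorem 18.** *Let $|A|\ge4$, and recall that the empty group is allowed in $\mathcal L_D^{\mathsf{loc}}$ and $\mathcal L_D^{\mathsf{gloc}}$.*

1. *Given $\alpha\in\mathcal L_D^{\mathsf{loc}}$, it is $\Sigma^0_1$-complete whether $\alpha$ is equivalent to $\varphi^\sharp$ for some $\varphi\in\mathcal L_D^{\mathsf{gloc}}$.*
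2. *There is no computable function $f$ such that, whenever such a $\varphi$ exists, there is one with $\operatorname{md}(\varphi)\le f(|\alpha|)$.*

*Both statements hold already for $\alpha$ of the form $\psi_1^\sharp\lor\psi_2^\sharp$.*

*Proof.* The upper bound again follows from Proposition 5. For hardness, define
$$\eta:=\bigwedge_{\delta\in\Delta}\delta^\circ,\qquad\qquad \eta_i:=\widehat D_\varnothing\iota_i\land\bigwedge_{\delta\in\Delta_i}\delta^\circ,$$
$$\varphi_w:=(\eta\land\widehat D_\varnothing\varepsilon_w)\lor\eta_0\lor\eta_1\lor\eta_2,\qquad\qquad \psi:=(\eta\land\neg\eta)\lor\eta_0\lor\eta_1\lor\eta_2 .$$
The values of these formulas depend only on the model. Let
$$\alpha:=\varphi_{\mathsf{exit}}^\sharp\lor\psi^\sharp.$$
By Theorem 4:

> $(\dagger)$ The formula $\alpha$ holds iff $\eta,\eta_0,\eta_1,\eta_2$ are all defined and at least one of $\eta\land\widehat D_\varnothing\varepsilon_{\mathsf{exit}}$, $\eta_0$, $\eta_1$, $\eta_2$ is true.

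Suppose that $M$ halts, and let $w$ be the route of a key. We claim that $\varphi_w$ expresses $\alpha$. If one of $\eta,\eta_0,\eta_1,\eta_2$ is undefined, then $\alpha$ fails and $\varphi_w$ is undefined. So assume that all four are defined.

By Lemmas 17 and 14(2), $\eta\land\widehat D_\varnothing\varepsilon_{\mathsf{exit}}$ is true iff $\eta\land\widehat D_\varnothing\varepsilon_w$ is true. By $(\dagger)$, therefore, $\alpha$ holds iff some disjunct of $\varphi_w$ is true. It remains to see that $\widehat D_\varnothing\varepsilon_w$ is then defined. This is clear if the first disjunct is true. If some $\eta_i$ is true, it follows from Lemmas 17 and 14(1). The claim is proved.

Conversely, by Lemma 17 the formulas $\eta,\eta_0,\eta_1,\eta_2$ are defined in all test models, each of which has an edge colored $c,a$. In $\mathcal G_i$ the formula $\eta_i$ is true. In $\mathcal S^=$ the formula $\eta\land\widehat D_\varnothing\varepsilon_{\mathsf{exit}}$ is true. In $\mathcal S^{\ne}$ none of the four formulas in $(\dagger)$ is true. So Lemma 15 applies to every $\varphi$ that expresses $\alpha$, and $M$ halts within $2\operatorname{md}(\varphi)+2$ steps.

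This proves part 1. A function $f$ as in part 2 would let us decide halting by running $M$ for $2f(|\alpha|)+2$ steps. ∎

**Remark 19.** One might prefer to let a formula describe the facets where it is not false, in line with three-valued validity. But $\alpha$ holds exactly where $\varphi$ is not false iff $\neg\varphi$ expresses $\neg\alpha$. So the undecidability results and the absence of a computable bound also apply to this reading.

## 5 Admissible rules of the three-valued semantics

In this section $\mathcal L$ is $\mathcal L_K^{\mathsf{loc}}$ (the *local case*) or $\mathcal L_K^{\mathsf{gloc}}$ (the *glocal case*). There is now neither a specification nor an empty group. The mazes will instead be enforced by the validity of premises.

**Definition 20 (Rules).** A *rule* has finitely many premises and one conclusion. These are built from metavariables by $\neg$, $\land$, and the $\widehat K_e$. In the glocal case they may also contain global atoms. A rule is *admissible* if every substitution of $\mathcal L$-formulas that makes its premises valid also makes its conclusion valid.

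**Theorem 21.** *Let $|A|\ge4$. For both $\mathcal L_K^{\mathsf{loc}}$ and $\mathcal L_K^{\mathsf{gloc}}$, admissibility is $\Pi^0_1$-complete. Hardness holds already for rules such that every instance of the conclusion is true at every facet of every pure model.*

We construct a rule that is admissible iff $M$ does not halt. Its metavariables are $\mathsf r$, $\mathsf u$, and one $\mathsf y_\tau$ for each type. Write
$$R:=\widehat K_a\mathsf r,\qquad U:=\widehat K_a\mathsf u,\qquad Y_\tau:=\widehat K_a\mathsf y_\tau,\qquad \top_\varphi:=\varphi\lor\neg\varphi .$$

Let $F_\tau$ be the conjunction of the following $a$-formulas:

- $\langle\mathsf{door}_j\rangle Y_{\tau'}$ for each arc $\tau\xrightarrow{j}\tau'$;
- $\langle\mathsf{door}_j\rangle R$ for each blind label $j$ at $\tau$;
- $\langle\mathsf{exit}\,da\rangle R$ if $\tau$ is final.

For $i\in\{0,1,2\}$, let $\mathsf{look}_i:=d\,(cba)^{i+1}$. This is the letter $d$ followed by the word of $s_{3i+3}\dots s_1$. For $a$-formulas $\varphi,\psi$ put
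$$\operatorname{Incl}_i(\varphi,\psi):=\langle\mathsf{look}_i\rangle(R\land\top_\varphi)\to\langle\mathsf{look}_i\rangle(R\land\top_\psi).$$
This implication is valid whenever $\psi$ is defined at every vertex where $\varphi$ is.

Let $\mathit{Full}:=\bigwedge_{e\in A}\langle ea\rangle\top_R$. Each of its instances is true at full facets and undefined elsewhere.

In the local case, let $e':=b$ for $e\ne b$ and $b':=c$, and put
$$\mathit{Guard}:=\bigwedge_{e\ne a}\widehat K_a\Bigl(\widehat K_{e'}R\land\neg\widehat K_{e'}\bigl(R\land\langle aea\rangle R\bigr)\Bigr).$$
In the glocal case, replace $\mathsf r$ throughout by $\neg\bigwedge_{e\in A}e$, and put
$$\mathit{Guard}:=\widehat K_c\Bigl(d\land\bigwedge_{e\notin\{c,d\}}\neg e\Bigr).$$

The rule of $M$ has the premises

- (P1) $\operatorname{Incl}_i(F_\tau,Y_\tau)$, for each $i$ and each type $\tau$ of plan $i$;
- (P2) $\operatorname{Incl}_i(Y_{\tau_i},U)$, for each $i$;
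- (P3) $(\mathit{Full}\land\langle cda\rangle R)\to U$.

Its conclusion is $(\mathit{Full}\land\mathit{Guard})\to U$.

**Lemma 22.** *If $M$ halts, its rule is not admissible.*

*Proof.* Take a key of length $k$ with route $w$, and let $N>k$. In the local case substitute an atom of $P_a$ for $\mathsf r$. In both cases $R$ is then defined at every $a$-vertex. Let $Y^0_\tau:=R$, and obtain $Y_\tau^{n+1}$ from $F_\tau$ by replacing each $Y_{\tau'}$ with $Y^n_{\tau'}$. Substitute
$$\mathsf y_\tau:=Y^N_\tau,\qquad\qquad \mathsf u:=\langle w\,da\rangle R .$$

By induction on $n$, the formula $Y_\tau^n$ is defined wherever $Y_\tau^{n+1}$ is. Hence (P1) is valid.

Suppose that $Y^N_{\tau_i}$ is defined at $x$. Consider the part of $G_i$ consisting of the rooms of depth less than $N$, their doors, all legs to these doors, and their exit paths. Prolong each of these exit paths by a $d$-vertex and an $a$-vertex. Unfolding $Y^N_{\tau_i}$ gives a color-preserving homomorphism of this graph into the model, sending the initial room to $x$. The walk of Lemma 12(1) lies in this part, since it visits only rooms of depth at most $k$. So $x$ starts a $wda$-walk, and $U$ is defined at $x$. Hence (P2) is valid.

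Suppose that the antecedent of (P3) is true at $X$. Then $X$ is full, so a $w$-walk inside $X$ leads from its $a$-vertex to its $c$-vertex. There $\langle cda\rangle R$ is true. Thus $U$ is true at $X$, and (P3) is valid.

To refute the conclusion, start with one full facet $X$ with $a$-vertex $x$.

In the local case, make $R$ false at $x$. Attach two paths $x-z_b-x_b$ and $x-z_c-x_c$, with words $aba$ and $aca$, and make $R$ true at $x_b$ and $x_c$. For $e\ne a$, the formula $R\land\langle aea\rangle R$ is false at $x$ and undefined at $x_{e'}$. So $z_{e'}$ witnesses the conjunct of $\mathit{Guard}$ for $e$.

In the glocal case, attach a new $d$-colored leaf to the $c$-vertex of $X$. Then $\mathit{Guard}$ is true at $X$ and $R$ is false at $x$.

In both cases $x$ is the only $a$-vertex with a $d$-neighbor. Hence $U$ is false at $X$, and so is the conclusion. ∎

**Lemma 23.** *If the rule of $M$ is not admissible, then $M$ halts.*

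*Proof.* Fix a substitution that makes the premises valid and the conclusion false at a facet $X$ of a model $\mathcal C$. We keep the same names for the substituted formulas. Thus $X$ is full, $\mathit{Guard}$ is true at $X$, and $U$ is false at $X$.

*Step 1. There are valuations $V^+,V^-\subseteq P_a$ such that, in every model:*

- *$R$ is true at each $a$-vertex with valuation $V^+$ that lies in a non-full facet;*
- *$R$ is false at each $a$-vertex with valuation $V^-$ that lies only in full facets.*

In the glocal case any valuations will do. In the local case, observe that if $R$ is true at a vertex with an $e$-neighbor, then $R\land\langle aea\rangle R$ is true there too. So $\mathit{Guard}$ provides, for each $e\ne a$, a vertex without an $e$-neighbor at which $R$ is true.

By Lemma 7(1), no thread of $R$ begins with $a\cdots ae$. All threads of $R$ therefore consist of the letter $a$ alone, so $R$ mentions no other agent. Its value is then a Boolean function of the valuation of the vertex.

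This function takes the value true. Also, $\mathit{Guard}$ provides a vertex where $R\land\langle aea\rangle R$ is false, and by the observation above $R$ is false there. This gives $V^+$ and $V^-$.

*Step 2. Some thread of $U$ contains the two consecutive letters $cd$.*

Suppose not. Threads of subformulas of $U$ are suffixes of threads of $U$, so they do not contain $cd$ either. Let $z$ be the $c$-vertex of $X$. Form $\mathcal C'$ by attaching a new path $z-z'-z''$ with word $cda$, where $z''$ has valuation $V^+$. All facets of $\mathcal C$ remain facets.

We show by induction that each subformula of $U$ keeps its value at all old facets. The only case to check is $\widehat K_c\theta$ at $z$, where the new facet $E=\{z,z'\}$ is accessible. If $\theta$ is undefined at $E$, then $E$ contributes nothing.

Otherwise every thread of $\theta$ begins with $c$ or $d$, by Lemma 7(1). None begins with $d$, since $\widehat K_c\theta$ has no thread containing $cd$. So $\theta$ is a Boolean combination of $c$-formulas and global atoms. In the local case it has the same value at $E$ as at $X$. In the glocal case it has the same value at $E$ as at an old facet with color set $\{c,d\}$ containing $z$, which exists by $\mathit{Guard}$. Again $E$ contributes nothing new.

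Hence $U$ is false at $X$ in $\mathcal C'$. But $\mathit{Full}\land\langle cda\rangle R$ is true there, which contradicts (P3).

*Step 3. The machine halts.*

Take a thread as in Step 2, and let $wd$ be its shortest prefix ending in $cd$. Let $N>|w|$. For each $i$, extend $G_i$ to a model $\mathcal H_i$ in three ways.

- (i) Prolong each exit path by a $d$-vertex and then an $a$-vertex.
- (ii) For each room $x$, choose one of its legs. The vertex of this leg that projects to $s_{3i+3}$ has color $c$. Join it by an edge to a new $d$-vertex $o_x$. Put $o_x$ in a full facet whose other vertices are new.
- (iii) Put each room of depth $N$ in a full facet whose other vertices are new.

Give valuation $V^-$ to the $a$-vertices added in (ii), and $V^+$ to all other $a$-vertices. The remaining valuations are arbitrary.

There are exactly two $\mathsf{look}_i$-walks from $o_x$. One stays in its full facet and ends where $R$ is false. The other descends the chosen leg and ends at $x$, where $R$ is true. So, for an $a$-formula $\varphi$, the formula $\langle\mathsf{look}_i\rangle(R\land\top_\varphi)$ is true at $o_x$ iff $\varphi$ is defined at $x$. Otherwise it is false, because $o_x$ lies in a full facet. Consequently, if $\operatorname{Incl}_i(\varphi,\psi)$ is valid, then $\psi$ is defined at every room of $\mathcal H_i$ where $\varphi$ is.

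We claim that $Y_\tau$ is defined at every room of type $\tau$ and depth at most $N$. At depth $N$ this follows from (iii). At a smaller depth, the claim for the next depth and (i) show that $F_\tau$ is defined, and (P1) applies. By (P2), $U$ is defined at the initial room.

By Lemma 7(1), a $wd$-walk starts at the initial room of $\mathcal H_i$. It is too short to reach a room of depth $N$. The vertices added in (i) and (ii) can be entered from $G_i$ only by a step from color $c$ to color $d$. Since $w$ does not contain $cd$, the part of the walk with word $w$ stays in $G_i$.

The last step does go from $c$ to $d$, and $G_i$ has no such edge. So the $w$-walk ends at a vertex that projects to $s_m$ or to $s_{3i+3}$. The three projected walks all start at $s_1$ and have word $w$, so they coincide. As $s_3,s_6,s_9$ are distinct, they end at $s_m$. By Lemma 12(2), $M$ halts. ∎

*Proof of Theorem 21.* Non-admissibility is recursively enumerable by Proposition 5. Lemmas 22 and 23 reduce halting to it.

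On pure models all formulas are defined, and every instance of $\mathit{Guard}$ is false. In the local case this is because every $a$-vertex has neighbors of all other colors. In the glocal case it is because no facet has color set $\{c,d\}$. So every instance of the conclusion is true throughout every pure model. ∎

## 6 Discussion and conclusion

For every fixed set of at least four agents, we have shown the following.

- The translation of [5], taken on its full language, has an undecidable image up to equivalence. Two-valued formulas can be non-recursively more succinct than their three-valued equivalents.
- Relative to a specification, expressibility is undecidable for all four languages.
- The admissible rules of three-valued individual knowledge are not recursively enumerable.

The translation of [5] reduces every question about the value of a given three-valued formula to two-valued logic. Our results show that the comparison changes once we ask whether a suitable formula exists. By Theorem 18, it is undecidable even whether the condition "$\psi_1$ is true or $\psi_2$ is true" can be stated by one three-valued formula.

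Theorem 21 bears on proof systems. The calculus of [16] replaces modus ponens by a restricted version and derives all validities of $\mathcal L_K^{\mathsf{loc}}$. With four or more agents, no effective calculus can generate exactly the admissible rules of that logic.

None of this depends on admitting infinite complexes. By Proposition 5, expressibility and admissibility are unchanged when only finite models are considered.

Two questions remain open. The first concerns three agents. Our construction needs the branching vertices of $S$, each with three differently colored neighbors, and hence four colors. The second concerns expressibility without a specification in the smaller languages. The proof of Theorem 18 uses both global atoms and the empty group, and we do not know whether the problem becomes decidable when either is removed.
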